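# One algorithm for every symmetric matrix constraint in online multitask learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction with expert advice on $K$ interleaved tasks, where relatedness is expressed by a constraint on the $K\times N$ comparator matrix. Earlier work fixes a constraint, such as a small pool of experts or a bound on a matrix norm, and designs an algorithm for it. We give one deterministic algorithm, running in time $O(N\log(KT))$ per round, that handles all constraints which do not depend on the names of tasks and experts. For each such constraint its regret is within a factor $O(\sqrt{\log\log K})$ of the minimax regret, plus the cost of learning a single task. No algorithm can improve this factor in general. For pools of $m$ experts, and for all comparators of rank $m$, our algorithm loses only a constant factor.

## 1 Introduction

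A learner facing several prediction tasks can profit from treating them together only if they are related. Abernethy, Bartlett and Rakhlin [1] modelled this by restricting the comparator to $m$ of the $N$ experts across all $K$ tasks. Agarwal, Rakhlin and Bartlett [2] viewed this restriction as one of many constraints on a matrix. They distinguished *structural* constraints on the entries from *spectral* constraints on the singular values. Their main theorem analyzes mirror descent with an $(r,p)$ norm and gives an efficient algorithm with regret $O(\sqrt{KmT\log N})$.

For a pool of $m$ experts, the optimal order $\sqrt{T(K\log m+m\log(N/m))}$ has since been reached efficiently by the specialist method of Koolen, Adamskiy and Warmuth [10]; see also [8, 16]. Other constraints have their own algorithms, including group and Schatten norms [9] and small variance between tasks [4]. In each case the learner must be told what kind of relatedness to expect.

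We show that this knowledge is worth very little. The constraints above are all *symmetric*: they are unchanged when tasks or experts are renamed. Symmetry alone allows one algorithm to compete with the best algorithm for each constraint, even if the latter has unlimited computation.

**Summary of results:** Theorem 1 gives an efficient algorithm whose regret against every symmetric class is at most $O(\sqrt{\log\log K})$ times the minimax regret of that class, plus $O(\sqrt{T\log N})$. This holds for all $K,N,T$ and all orders of the tasks. Without knowing $m$, the same algorithm replaces the bound of [2] by the optimal one, and extends it to all comparators of rank $m$. Theorem 2 shows that the factor $\sqrt{\log\log K}$ is necessary.

## 2 Setup

We write $\Delta_N$ for the probability simplex and $\Delta_{K\times N}$ for the matrices with rows in $\Delta_N$. Row $k$ of $U$ is $U_k$. We assume $K,N\ge2$, put $\ln^+x=\max(0,\ln x)$, and write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. Two quantities recur:
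$$B=\min\{T,\sqrt{T\ln N}\},\qquad L=1+\ln(2+2\log_2K).$$

### 2.1 Problem specification

The game is shown in Figure 1. The horizon $T$ is known. Losses bounded by $\kappa$, as in [2], are handled by scaling.

> **for** $t=1,\dots,T$:
> 1. A task $k_t\in[K]$ is announced.
> 2. The learner chooses $p_t\in\Delta_N$.
> 3. A vector $\ell_t\in[-1,1]^N$ is revealed, and the learner pays $\langle\ell_t,p_t\rangle$.
>
> Figure 1: The protocol.

The regret against $U\in\Delta_{K\times N}$ is
$$R_T(U)=\sum_{t=1}^T\langle\ell_t,p_t-U_{k_t}\rangle .$$
Task $k$ occurs $T_k$ times, and is *active* if $T_k\ge1$. *Gain* means negative loss.

We use three standard facts.

* **(F1)** Exponential weights with prior $\pi$ and rate $\eta$, on losses in $[-1,1]$, has regret at most $\ln(1/\pi_j)/\eta+\eta T/2$ against expert $j$ [5].
* **(F2)** Mirror descent on a convex set, with regularizer $\Psi$, rate $\eta$, starting point $w_1$ and loss vectors $g_t$, has regret at most $D_\Psi(u,w_1)/\eta+\frac\eta2\sum_t\sup_xg_t^\top\nabla^2\Psi(x)^{-1}g_t$ against $u$. Here $D_\Psi$ is the Bregman divergence and $x$ ranges over the segment between consecutive iterates [13].
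* **(F3)** For independent fair signs $\varepsilon_t$, we have $\mathbb E|\sum_ta_t\varepsilon_t|\ge\|a\|_2/\sqrt2$ [15].

### 2.2 Comparator classes

The *orbit* $\mathcal O(U)$ consists of the matrices obtained from $U$ by permuting rows and permuting columns. A class $\mathcal U\subseteq\Delta_{K\times N}$ is *symmetric* if it contains the orbit of each of its members. Its minimax regret is
$$V_T(\mathcal U)=\inf_{\text{learners}}\ \sup_{(k_t,\ell_t)_{t\le T}}\ \sup_{U\in\mathcal U}R_T(U).$$
The learner in this definition knows $\mathcal U$ and need not be efficient. Since losses are linear, we may take it to be deterministic. Padding with zero losses shows that $V_T$ is nondecreasing in $T$. Restarting shows that $V_{2T}\le2V_T$.

The class $\mathcal S_{\le m}$ of [2] consists of the 0-1 matrices in $\Delta_{K\times N}$ with at most $m$ nonzero columns. In particular, $\mathcal S_{\le1}$ says that one expert serves all tasks.

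## 3 An algorithm for all symmetric constraints

### 3.1 Structural and spectral constraints

Every constraint on an $(r,p)$ norm or on the singular values defines a symmetric class. One norm will give us an explicit bound:
$$\|U\|_{\infty,1}=\sum_{i=1}^N\max_kU_{ki}\ \in[1,\min(K,N)].$$
On 0-1 matrices it counts the experts in use. The barycentric spanner argument of [3] relates it to rank.

**Lemma 1.** *For $U\in\Delta_{K\times N}$, $\|U\|_{\infty,1}\le\operatorname{rank}U$.*

*Proof.* Among the bases of the row space that consist of rows of $U$, choose one spanning the largest volume. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Their sum therefore dominates every row coordinatewise, and its entries add up to $\operatorname{rank}U$. □

### 3.2 Center, scale and direction

In round $t$ the algorithm forms
$$x_t=c_t+\beta_ty_t,\qquad c_t\in\Delta_N,\quad\beta_t\in[0,2],\quad\|y_t\|_1\le1 .$$
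The split into scale and direction, and the projection below, are reductions of Cutkosky and Orabona [6]. A similar split around a learned center appears in [7].

Let $x_t^+$ and $x_t^-$ be the positive and negative parts of $x_t$. The algorithm plays $p_t=x_t^+/\|x_t^+\|_1$, or the uniform distribution if $x_t^+=0$. If $\|x_t^+\|_1\ge1$, let $\zeta_t$ be the vector of signs of $x_t$. Otherwise let $\zeta_t=(-1,\dots,-1)$. All three components are trained on
$$g_t=(\ell_t+\zeta_t)/4\ \in[-\tfrac12,\tfrac12]^N .$$

The *center* $c_t$ is produced by exponential weights on $g_1,g_2,\dots$, with uniform prior and rate $\sqrt{\ln N/T}$. It ignores the task labels.

For the *scale*, we run projected gradient descent on $b\in[0,2]^K$, starting at $0$, with losses $b_{k_t}\langle g_t,y_t\rangle$. There is one copy with step size $2^j/\sqrt T$ for each $j=0,\dots,\lceil\log_2K\rceil$. The copies are averaged by exponential weights with prior proportional to $2^{-j}$ and rate $1/\sqrt T$. Then $\beta_t$ is coordinate $k_t$ of the average.

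### 3.3 A potential for the direction

Let $\mathcal E=\{\pm e_1,\dots,\pm e_N\}$. For $v\in\mathcal E$ put $\gamma_t(v)=\langle g_t,y_t-v\rangle\in[-1,1]$.

Cut the rounds of each task into consecutive *epochs* of nominal lengths $1,2,4,\dots$; the last epoch may remain unfinished. For an epoch $I$ of nominal length $n_I$, define
$$\psi_I(v)=\sum_{h\ge0:\ 2^h\le\sqrt{n_I}}\lambda_h\prod_{t\in I}\Big(1+\frac{2^{h-1}}{\sqrt{n_I}}\gamma_t(v)\Big).$$
The weights $\lambda_h$ are proportional to $2^{-h}$ and sum to one. The product runs over the rounds played so far. With $s$ ranging over $1,2,4,\dots,2^{\lceil\log_2K\rceil}$, set
$$\Phi(v)=\sum_s\frac1{2s}\prod_I\big(1-\mu_{I,s}+\mu_{I,s}\psi_I(v)\big),\qquad \mu_{I,s}=\frac12\min\Big\{1,\frac{s\,n_I}T\Big\}.\tag{1}$$
Here $I$ runs over the started epochs of all tasks. A new epoch contributes the factor $1$. The product form comes from [10], and the mixture over learning rates from [11].

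Round $t$ changes only the factor of the current epoch. So it changes $\Phi(v)$ by $\alpha_t(v)\gamma_t(v)$, where $\alpha_t(v)>0$ is known once $k_t$ is announced. The *direction* is
$$y_t=\frac{\sum_v\alpha_t(v)\,v}{\sum_v\alpha_t(v)} .$$
This choice gives $\sum_v\alpha_t(v)\gamma_t(v)=0$. Hence at all times
$$\sum_{v\in\mathcal E}\Phi(v)\le2N.\tag{2}$$
If the running products are stored, a round takes $O(N\log(KT))$ arithmetic operations.

## 4 Regret analysis

**Theorem 1.** *There is an absolute constant $C$ such that the algorithm of Section 3 satisfies the following, for every sequence of tasks and losses and every $U\in\Delta_{K\times N}$:*
$$R_T(U)\le C\Big(\sqrt L\;V_T(\mathcal O(U))+B\Big).\tag{3}$$
*In particular, $\sup_{U\in\mathcal U}R_T(U)\lesssim\sqrt L\,V_T(\mathcal U)$ for every symmetric class $\mathcal U\supseteq\mathcal S_{\le1}$. Moreover, with $m=\|U\|_{\infty,1}\le\operatorname{rank}U$,*
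$$R_T(U)\le C\sqrt{T\Big(K\ln(em)+m\ln\frac{eN}m\Big)}.\tag{4}$$

To prove (3), we split the regret into parts. For each part we build an adversary that forces comparable regret on any learner, using only comparators in $\mathcal O(U)$.

Fix a run of the algorithm and a matrix $U$, and write $V=V_T(\mathcal O(U))$. Define
$$\bar u=\frac1K\sum_kU_k,\qquad D_k=U_k-\bar u,\qquad\delta_k=\|D_k\|_1\le2,\qquad\|\delta\|^2=\sum_{k\text{ active}}\delta_k^2,$$
$$\rho_{ki}=\max\Big\{0,\ \sum_{t:k_t=k}\gamma_t(e_i),\ \sum_{t:k_t=k}\gamma_t(-e_i)\Big\}\le T_k .$$

**Lemma 2.** $R_T(U)\lesssim B+\sqrt T\|\delta\|+\sum_{k,i}|D_{ki}|\rho_{ki}$.

*Proof.* In both cases of the definition of $\zeta_t$, every $u\in\Delta_N$ satisfies
$$\langle\zeta_t,x_t-u\rangle\ge\|x_t^-\|_1+\big|\|x_t^+\|_1-1\big|\ge\|x_t-p_t\|_1 .$$
Thus $\langle\ell_t,p_t-u\rangle\le4\langle g_t,x_t-u\rangle$. With $k=k_t$,
$$\langle g_t,x_t-U_k\rangle=\langle g_t,c_t-\bar u\rangle+(\beta_t-\delta_k)\langle g_t,y_t\rangle+\sum_{i:D_{ki}\ne0}|D_{ki}|\,\gamma_t(\operatorname{sign}(D_{ki})e_i).$$
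Sum over $t$. The first terms give $O(B)$, by (F1) and the trivial bound $T$. The third terms give at most $\sum_{k,i}|D_{ki}|\rho_{ki}$.

For the second terms, take the least $j\ge0$ with $2^j\ge\|\delta\|/2$. This copy exists because $\|\delta\|\le2\sqrt K$. By (F1) and (F2), the sum is
$$O\big(\sqrt T\,(1+j+2^{-j}\|\delta\|^2+2^j)\big)=O\big(\sqrt T(1+\|\delta\|)\big).$$
Finally, $\sqrt T\lesssim B$. □

Our adversaries play at most $2T$ rounds. Each loss vector has mean zero given the past and the current task, so every learner has expected loss zero. Consequently, **the expected gain of any random comparator in $\mathcal O(U)$ is at most $V_{2T}(\mathcal O(U))\le 2V$.**

Two of the adversaries use the following device, a form of the familiar martingale lower bound for online learning (see [14]). A *duel* of length $n\ge0$ on task $k$ along $a\in\mathbb R^N$ consists of $n$ rounds of task $k$ with losses $-\varepsilon_t\operatorname{sign}(a)$, for fresh fair signs $\varepsilon_t$. Its outcome $\sigma$ is the sign of $\sum_t\varepsilon_t$, with ties broken by a fair coin.

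Suppose that, given the history to the end of the duel, row $k$ of the comparator has conditional mean $w+\sigma a$, where $w$ and $a$ were determined before the duel. By (F3), the comparator's expected gain in the duel is
$$\mathbb E\Big|\sum_t\varepsilon_t\Big|\cdot\mathbb E\|a\|_1\ \ge\ \sqrt{n/2}\;\mathbb E\|a\|_1.\tag{5}$$

**Lemma 3.** $\sqrt T\|\delta\|\le8V$.

*Proof.* Assume $\|\delta\|>0$. Let $n_k=\lceil T\delta_k^2/\|\delta\|^2\rceil$ for active $k$, and $n_k=0$ otherwise. At most $T$ tasks are active, so $\sum_kn_k\le2T$.

Pair the $K$ tasks uniformly at random, leaving one out if $K$ is odd. For each pair $k<k'$, hold a duel of length $n_k+n_{k'}$ on task $k$ along $(U_k-U_{k'})/2$. The comparator exchanges rows $k$ and $k'$ of $U$ if the outcome is $-1$.

By (5), this pair yields expected gain at least $\frac14(\sqrt{n_k}+\sqrt{n_{k'}})\|U_k-U_{k'}\|_1$. Each pair is formed with probability at least $1/K$. Therefore
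$$2V\ge\frac14\sum_k\frac{\sqrt{n_k}}K\sum_{k'}\|U_k-U_{k'}\|_1\ge\frac14\sum_k\sqrt{n_k}\,\delta_k\ge\frac14\sqrt T\|\delta\|.\qquad\square$$

The next lemma shows that unusually large entries within columns force additional regret. Let $G$ be a set of $2^{H_G}$ tasks, and let $M_{G,i}$ be a median of $(U_{ki})_{k\in G}$. For $1\le h\le H_G$ define
$$F_{G,h}=\sum_{i=1}^N\ \max_{Q\subseteq G,\ |Q|=2^{-h}|G|}\ \sum_{k\in Q}|U_{ki}-M_{G,i}| .$$

**Lemma 4.** *Let $G$ range over disjoint sets of tasks whose sizes are powers of two. Let $n_{G,h}\ge0$ be integers with $\sum_G\frac{|G|}2\sum_hn_{G,h}\le2T$. Then*
$$\sum_{G,h}\sqrt{n_{G,h}}\,F_{G,h}\le34V .$$

*Proof.* For each $G$, place the rows $(U_k)_{k\in G}$ at the leaves of a complete binary tree, in uniformly random order. Put all tasks of $G$ at the root, and move them down one level at a time as follows.

A node of height $h$ holds $2^h$ tasks. Let $a$ be half the difference between the mean rows below its left and right children. Pair its tasks in order of index. For each pair, hold a duel of length $n_{G,h}$ on the first task along $a$. That task moves left if the outcome is $+1$ and right otherwise. Its partner moves the opposite way.

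At the end each leaf holds one task, and the comparator gives that task the row at the leaf. The result is a row permutation of $U$. Each move is fair given the past, so the conditional mean of a task's final row is the mean row below its current node. Thus (5) applies to each of the $|G|/2$ duels at height $h$.

At any fixed node of height $h$,
$$a=2^{-h}\sum_{l=1}^{2^{h-1}}(U_{k_l}-U_{k_l'}),$$
where $k_1,k_1',k_2,k_2',\dots$ is a uniformly random list of $2^h$ distinct members of $G$. Exchanging $k_l$ and $k_l'$ preserves the law of the list, so we may attach independent fair signs to the summands. Jensen's inequality then gives
$$\mathbb E|a_i|\ge2^{-h}\,\mathbb E\max_l|U_{k_li}-U_{k_l'i}| .$$

Fix $i$, let $Q$ attain the maximum in the definition of $F_{G,h}$, and let $Y$ count the members of $Q$ in the list. Consider $k\in Q$ with $U_{ki}\ne M_{G,i}$. Let $E_k$ be the event that $k$ is listed and its partner's entry lies weakly on the other side of $M_{G,i}$.

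At least $|G|/2$ possible partners qualify, so $\Pr(E_k)\ge2^h/(2|G|)$. Given $k$ and its partner, each other task is listed with probability at most $2^h/|G|$. Hence $\mathbb E[Y\mid E_k]\le3$, and so $\mathbb E[1/Y\mid E_k]\ge1/3$.

On $E_k$ the maximum over $l$ is at least $|U_{ki}-M_{G,i}|$, and at most $Y$ of the events $E_k$ occur. Therefore
$$\mathbb E\max_l|U_{k_li}-U_{k_l'i}|\ge\sum_k|U_{ki}-M_{G,i}|\Pr(E_k)\,\mathbb E[1/Y\mid E_k]\ge\frac{2^h}{6|G|}\sum_{k\in Q}|U_{ki}-M_{G,i}| .$$
Summing over $i$ gives $\mathbb E\|a\|_1\ge F_{G,h}/(6|G|)$. Adding up the duels, $2V\ge\frac1{12}\sum_{G,h}\sqrt{n_{G,h}/2}\,F_{G,h}$. □

Our third adversary permutes columns. It needs an estimate for maxima of random sums. The division into blocks in the proof is due to Montgomery-Smith [12].

**Lemma 5.** *Let $a\in\mathbb R^n$ and $y\in[0,1]^n$, and let $d\ge1$ be an integer. If $X_1,\dots,X_{2^d}$ are independent copies of $\sum_ta_t\varepsilon_t$, then*
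$$\mathbb E\max_jX_j\ge\frac{\sum_t|a_t|y_t}{2\sqrt{1+\|y\|_2^2/d}} .$$
*In particular, $\mathbb E\max_jX_j\ge\min\{n,\sqrt{nd}\}/\sqrt8$ when all $a_t=1$.*

*Proof.* Scan the coordinates, closing a block as soon as its sum of $y_t^2$ exceeds $\|y\|_2^2/d$. This gives $d$ blocks $J$, some possibly empty, with $\|y_J\|_2^2\le1+\|y\|_2^2/d$.

Run a knockout tournament among the $2^d$ copies, deciding stage $l$ by the partial sums over block $l$. The blocks are independent. So the winner's expected sum over a block $J$ equals the expected maximum of two independent copies of that sum, which is at least $\|a_J\|_2/2$ by (F3). Sum over $J$ and use $\sum_{t\in J}|a_t|y_t\le\|a_J\|_2\|y_J\|_2$.

For the last claim take $y_t=\min\{1,\sqrt{d/n}\}$. □

Applying the last claim to independent random signs as losses shows that
$$B\lesssim V_T(\mathcal S_{\le1}).\tag{6}$$

**Lemma 6.** *Let $k$ range over the active tasks, and let $n_k\ge1$ be integers with $\sum_kn_k\le2T$. Suppose $\Lambda_i\ge0$ and $0\le b_{ki}\le n_k$ satisfy $\sum_ie^{\Lambda_i}\le5N$ and $\sum_kb_{ki}^2/n_k\lesssim\Lambda_i$ for all $i$. Then*
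$$\sum_{k,i}|D_{ki}|b_{ki}\lesssim V+B .$$

*Proof.* By Cauchy–Schwarz and Lemma 3,
$$\sum_k\sqrt{n_k}\,\delta_k\lesssim V.\tag{7}$$
Number the columns by decreasing $\Lambda_i$, so that $\Lambda_i\le\ln(5N/i)$. For $i>N/16$ we have $b_{ki}\lesssim\sqrt{n_k}$, and (7) bounds the contribution of these columns.

For $i\le N/16$ let $d_i=\lfloor\frac12\log_2(N/i)\rfloor\ge2$. Then $\Lambda_i\lesssim d_i$ and
$$\sum_{i\le N/16}2^{d_i}\le\sum_{i\le N/16}\sqrt{N/i}\le N/2 .$$
So we can reserve disjoint sets of $2^{d_i}$ experts for these columns.

The adversary plays $n_k$ rounds of each active task $k$, with independent fair signs as losses. Let $S_{kj}$ be the gain of expert $j$ on task $k$. The comparator moves each column $i\le N/16$ to the expert $j(i)$ in its reserved set that maximizes $\sum_kD_{ki}S_{kj}$. It moves the other columns to the unchosen experts by a uniformly random bijection, also written $j(\cdot)$. Its gain is
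$$\sum_{i\le N/16}\sum_kD_{ki}S_{k,j(i)}+\sum_{i>N/16}\sum_kD_{ki}S_{k,j(i)}+\sum_i\bar u_i\sum_kS_{k,j(i)} .$$

For the first sum, apply Lemma 5 with $a_t=D_{ki}$ and $y_t=b_{ki}/n_k$ on the rounds of task $k$. Since $\|y\|_2^2\lesssim d_i$, the expectation is at least a constant times $\sum_{i\le N/16}\sum_k|D_{ki}|b_{ki}$.

For the second sum, note that $\mathbb E\sum_jS_{kj}=0$ and $\mathbb E|S_{kj}|\le\sqrt{n_k}$. Hence for $i>N/16$,
$$|\mathbb ES_{k,j(i)}|\le\frac{16}{15N}\sum_{i'\le N/16}\mathbb E|S_{k,j(i')}|\le\frac{16}{15N}\sum_{i'\le N/16}2^{d_{i'}}\sqrt{n_k}\le\sqrt{n_k}.$$
By (7), the second sum has expectation at least $-O(V)$.

The third sum is at least $-\max_j|\sum_kS_{kj}|$, whose expectation is at least $-O(B)$ by Hoeffding's inequality. The total expected gain is at most $2V$, and the lemma follows. □

**Proof of Theorem 1.** Using the final value of the potential, let $\Lambda_i=\ln(e+\Phi(e_i)+\Phi(-e_i))$. By (2), $\sum_ie^{\Lambda_i}\le5N$. Lemma 7 below provides an absolute constant $C_0$ and, for each real $s\in[1,K]$, numbers $\xi_{ki}\ge0$ such that
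$$\rho_{ki}^2\le C_0\,n\Big(1+\ln^+\frac T{sn}+\xi_{ki}\Big)\ \text{ for active }k\text{ and all }n\ge T_k,\qquad\sum_k\xi_{ki}\le\Lambda_i+s.\tag{8}$$
From now on $k$ ranges over the active tasks.

*The bound (4).* Take $s=K/m$ and $n_k=T_k+T/K$, and put $m_i=\max_{k\in[K]}U_{ki}\le1$. Then $|D_{ki}|\le m_i$ and $\sum_im_i=m$. Jensen's inequality gives $\sum_im_i\Lambda_i\le m\ln(5N/m)$. Hence
$$\sum_{k,i}|D_{ki}|n_k\le4T,\qquad\sum_{k,i}|D_{ki}|\frac{\rho_{ki}^2}{n_k}\le C_0\Big(2K\ln(em)+m\ln\frac{5N}m+K\Big).$$
Cauchy–Schwarz now bounds the last term in Lemma 2 by the order of (4). The other two terms are also of at most this order, since $\|\delta\|\le2\sqrt K$ and $\ln N=\ln m+\ln(N/m)$.

*Grouping the tasks.* For (3), Lemmas 2 and 3 leave us to prove
$$\sum_{k,i}|D_{ki}|\rho_{ki}\lesssim\sqrt L\,V+B .$$
Sort the active tasks by length, $T_{(1)}\ge T_{(2)}\ge\cdots$, and cut them into consecutive groups of sizes $1,2,4,\dots$. Split an incomplete last group according to the binary expansion of its size. There are at most $2+2\log_2K$ groups.

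Let $n_G=\max_{k\in G}T_k$, let $n_k=n_G$ for $k\in G$, and let $w_G=|G|n_G/(2T)$. Since $\sum_j2^jT_{(2^j)}\le2T$, we have $\sum_kn_k\le2T$ and $\sum_Gw_G\le1$. Apply the inequality $w\ln(1/w)\le w\ln A+1/A$, with $A$ the number of groups, to get
$$\sum_Gw_G\ln(1/w_G)\le L.\tag{9}$$

*Exceptional entries.* Fix a column $i$. Put $z_k=\rho_{ki}^2/(C_0n_k)$, and rank the tasks of each group by decreasing $z_k$. For $1\le r\le|G|$ let
$$\theta_G(r)=1+\ln\frac{2T}{r\,n_G}\ge1 .$$
Let $s_G$ be the largest $r$ for which the task of rank $r$ has $z_k>4\theta_G(r)$, or $0$ if there is none. Call the entries of the first $s_G$ tasks of $G$ *exceptional*. Each of them has $z_k>4\theta_G(s_G)$.

Let $Z$ be the sum of $z_k$ over the exceptional entries of column $i$, and let $s=\sum_Gs_G$. If $s\ge1$, then (8) with this $s$ gives
$$Z\le\Lambda_i+s+\sum_{G:s_G>0}s_G\theta_G(s_G)\le\Lambda_i+2\sum_{G:s_G>0}s_G\theta_G(s_G)\le\Lambda_i+Z/2 .$$
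Thus $Z\le2\Lambda_i$, which also holds when $s=0$. Apply Lemma 6 with $b_{ki}=\rho_{ki}$ on exceptional entries and $b_{ki}=0$ elsewhere. It shows that the exceptional entries contribute $O(V+B)$.

*The remaining entries.* Consider a nonexceptional entry of rank $r$ in $G$. It satisfies both $\rho_{ki}\le n_G$ and $\rho_{ki}^2\le4C_0n_G\theta_G(r)$. Also
$$\theta_G(r)\le2+\ln(1/w_G)+\lfloor\log_2(|G|/r)\rfloor .$$
Let $h_G=\min\{n_G,H_G\}$. Since $\sqrt j\le\sum_{h=1}^jh^{-1/2}$, we obtain
$$\rho_{ki}\lesssim\sqrt{n_G\big(2+\ln(1/w_G)\big)}+\sum_{h=1}^{h_G}\sqrt{\frac{n_G}h}\ \mathbf 1\{r\le2^{-h}|G|\}.\tag{10}$$
Multiply by $|D_{ki}|$ and sum. By Cauchy–Schwarz, (9) and Lemma 3, the first term contributes at most $\sqrt{2T(2+L)}\,\|\delta\|\lesssim\sqrt L\,V$.

For the second term, at least half the tasks of $G$ have $|D_{ki}|\ge|M_{G,i}-\bar u_i|$. Hence every $k\in G$ satisfies
$$|D_{ki}|\le|U_{ki}-M_{G,i}|+\frac2{|G|}\sum_{k'\in G}|D_{k'i}| .$$
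The indicator in (10) selects at most $2^{-h}|G|$ tasks in each column. So the second term contributes at most
$$\sum_G\sum_{h=1}^{h_G}\sqrt{\frac{n_G}h}\Big(F_{G,h}+2^{1-h}\sum_{k\in G}\delta_k\Big).$$
The part involving $\delta_k$ is $O(V)$ by (7).

For the part involving $F_{G,h}$, take $n_{G,h}=\lceil n_G/(hL)\rceil$ for $h\le h_G$, and $n_{G,h}=0$ otherwise. Since $\sum_{h\le H_G}1/h\le L$ and $h_G\le n_G$, we have $\sum_hn_{G,h}\le2n_G$. Thus Lemma 4 applies. As $\sqrt{n_G/h}\le\sqrt{L\,n_{G,h}}$, this part is at most $34\sqrt L\,V$.

This proves (3). The claim about symmetric classes follows from (6) and $\mathcal O(U)\subseteq\mathcal U$. □

**Lemma 7.** *There is an absolute constant $C_0$ such that, for every $s\in[1,K]$, some numbers $\xi_{ki}\ge0$ satisfy (8).*

*Proof.* Fix an epoch $I$ and $v\in\mathcal E$, and let
$$Z=n_I^{-1/2}\max\Big\{0,\sum_{t\in I}\gamma_t(v)\Big\}\le\sqrt{n_I}.$$
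If $Z\ge1$, choose $h$ with $Z/2<2^h\le Z$. Then $\lambda_h\ge1/(2Z)$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\ln\psi_I(v)\ge2^{h-1}Z-4^{h-1}-\ln(2Z)\ge\tfrac3{16}Z^2-\ln(2Z)\ge\tfrac18Z^2-2 .$$
So in all cases
$$Z^2\le8\big(2+\ln^+\psi_I(v)\big).\tag{11}$$

Round $s$ up to a power of two $s'\le2s$, and write $\mu_I=\mu_{I,s'}$. The nominal lengths of the started epochs of task $k$ are distinct powers of two, each at most $T_k$. Hence $\sum_In_I\le2T$ and $\sum_I\mu_I\le s'$. Each factor in the term $s'$ of (1) is at least $e^{-2\mu_I}\max\{1,\mu_I\psi_I(v)\}$. Therefore
$$\sum_I\ln^+(\mu_I\psi_I(v))\le\ln\Phi(v)+\ln(2s')+2s'\le\ln\Phi(v)+6s .$$
Let $12\xi_{ki}$ be the sum of $\ln^+(\mu_I\psi_I(v))$ over the epochs of task $k$ and over $v=\pm e_i$. Then $\sum_k\xi_{ki}\le\Lambda_i+s$.

Now let $I$ be an epoch of task $k$, let $v=\pm e_i$, and let $n\ge T_k$. We have
$$\ln^+\psi_I(v)\le\ln\frac1{\mu_I}+12\xi_{ki}\le\ln2+\ln\frac n{n_I}+\ln^+\frac T{sn}+12\xi_{ki}.$$
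Together with (11), this gives
$$\sum_{t\in I}\gamma_t(v)\lesssim\sqrt{n_I\Big(1+\ln\frac n{n_I}\Big)}\ \sqrt{1+\ln^+\frac T{sn}+\xi_{ki}} .$$
Summed over the epochs of task $k$, the first factor is at most $\sum_{j\ge0}\sqrt{n2^{-j}(1+j)}\lesssim\sqrt n$. □

### 4.1 Optimality of the factor $\sqrt{\log\log K}$

**Theorem 2.** *There are absolute constants $c>0$ and $H_0$ with the following property. Let $N=2^{6H}$, $K=N^2$ and $T=Kn$, for integers $n\ge H\ge H_0$. For every learner there are a symmetric class $\mathcal U\supseteq\mathcal S_{\le1}$ and a sequence of tasks and losses on which*
$$\sup_{U\in\mathcal U}R_T(U)\ge c\sqrt{\ln\ln K}\ V_T(\mathcal U).$$

*Proof.* We find a comparator against which the given learner does badly, and then show that its orbit is easy for a learner that knows it.

*The comparator.* Play $n$ rounds of each task, with independent fair signs as losses. For $h=1,\dots,H$, cut the experts into blocks of size $2^h$. Select the best expert on task $k$ in each block, breaking ties at random, and let $v_{k,h}$ be uniform on the selected experts. Put
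$$U_k=\sum_{h=1}^Hf_hv_{k,h},\qquad f_h=\frac{h^{-3/2}}{\sum_{j\le H}j^{-3/2}}\in\Big[\tfrac13h^{-3/2},\,h^{-3/2}\Big].$$
The learner's expected loss is zero, so Lemma 5 gives
$$\mathbb ER_T(U)\ge K\sum_hf_h\sqrt{nh/8}\ge\tfrac19\sqrt{KT}\ln H .$$

Let $u_0$ be the uniform distribution on the experts, and let $\tilde v_{k,h}=v_{k,h}-u_0$. Then $N\|\tilde v_{k,h}\|_2^2\le2^h$. For $k\ne k'$, we have $\langle\tilde v_{k,h},\tilde v_{k',h}\rangle=(Y-\mathbb EY)/b^2$, where $b=N2^{-h}$ and $Y$ is binomial with parameters $b$ and $2^{-h}$.

By Hoeffding's inequality, $|Y-\mathbb EY|\le\sqrt{2b\ln K}$ except with probability $2K^{-4}$. So, except with probability $H/K^2$,
$$N|\langle\tilde v_{k,h},\tilde v_{k',h}\rangle|\le\epsilon^2:=\sqrt{2\ln K}\,N^{-1/4}\qquad\text{for all }h\text{ and }k\ne k'.\tag{12}$$

Bounding each task's largest squared gain by the sum over the experts gives $\mathbb ER_T(U)^2\le4KNT$. By Cauchy–Schwarz, the event that (12) fails contributes at most $2\sqrt{KT}$ to $\mathbb ER_T(U)$. For large $H$ we can therefore fix an outcome satisfying (12) with
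$$R_T(U)\ge\tfrac1{10}\sqrt{KT}\ln H .$$
Let $\mathcal U=\mathcal O(U)\cup\mathcal S_{\le1}$. Since $\ln H$ has order $\ln\ln K$, it remains to show that $V_T(\mathcal U)\lesssim\sqrt{KT\ln H}$.

*A learner for the orbit.* Regard the $K$ rows of $U$ as new experts. A loss vector $\ell\in[-1,1]^N$ gives row $k$ the centered loss $y_k=\langle\ell,U_k-u_0\rangle$. For any set $Q$ of $r$ rows, (12) implies
$$\sum_{k\in Q}|\langle\ell,\tilde v_{k,h}\rangle|\le\sqrt N\max_{\pm}\Big\|\sum_{k\in Q}\pm\tilde v_{k,h}\Big\|_2\le\sqrt{r2^h}+r\epsilon .$$
So the $r$-th largest of the numbers $|y_k|$, written $y_r^*$, satisfies
$$y_r^*\le\sum_hf_h\min\Big\{2,\sqrt{2^h/r}+\epsilon\Big\}\le r^{-1/4}+\epsilon+2\sum_{h>\frac12\log_2r}f_h\lesssim\frac1{\sqrt{\ln(er)}} .$$

On each task, run mirror descent over $\Delta_K$ from the uniform distribution, with regularizer
$$\Psi(x)=-\sum_k\int_0^{x_k}\ln\ln(e/z)\,dz .$$
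The Hessian of $\Psi$ is diagonal, with entries $1/(x_k\ln(e/x_k))$. The iterates stay positive, because each partial derivative tends to $-\infty$ at $0$. Since $\Psi\le0$, Jensen's inequality bounds the initial divergence by
$$K\int_0^{1/K}\ln\ln(e/z)\,dz\le\ln(2+\ln K).$$
Index the coordinates by decreasing $|y_k|$. The inequality $x\ln(e/x)\le2x\ln(er)+r^{-2}$ gives, for every positive $x\in\Delta_K$,
$$y^\top\nabla^2\Psi(x)^{-1}y\le\sum_r\big(2x_r\ln(er)+r^{-2}\big)(y_r^*)^2\lesssim1 .$$
By (F2), the total regret against any row permutation of $U$ is at most $K\ln(2+\ln K)/\eta+O(\eta T)$. With the best $\eta$, this is $O(\sqrt{KT\ln H})$.

Run one such learner for each of the $N!$ column permutations, and combine them with the $N$ original experts using (F1). This adds $O(\sqrt{TN\ln N})=O(\sqrt{KT})$ to the regret. □

### 4.2 Comparison with existing results

On $\mathcal S_{\le m}$, inequality (4) replaces the factor $Km\log N$ under the root in [2] by $K\log(em)+m\log(eN/m)$. This order is already known for pools. For losses in $[0,1]$, Theorem 1 of [8], which builds on [10], gives $\sqrt{2T(K\ln(em)+m\ln(N/m))}$ after tuning to $m$. We do not improve its constant. By Lemma 1, we obtain the same order against all matrices of rank $m$, the spectral class whose analysis was left open in [2].

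Our main contribution is (3). Suppose any algorithm has a guarantee $R_T(U)\le f(U)$, where $f$ is unchanged by renaming tasks and experts. Then $V_T(\mathcal O(U))\le f(U)$, so our algorithm satisfies
$$R_T(U)\lesssim\sqrt L\,f(U)+B .$$
This covers the bounds of this form in [2, 4, 8, 9, 10], with the norm and all parameters chosen separately for each $U$. The universality theorem for mirror descent [14] is of a different kind, since it supplies a different regularizer for each class.

As an example, consider the matrices $(1-\epsilon)U'+\epsilon U''$ with $U'\in\mathcal S_{\le1}$ and $\operatorname{rank}U''\le m$. Mixing two learners with weights $1-\epsilon$ and $\epsilon$ shows that their minimax regret is
$$O\Big(B+\epsilon\sqrt{T(K\ln(em)+m\ln N)}\Big).$$
Our algorithm achieves this within a factor $O(\sqrt L)$, knowing nothing about the class. The pool bound above does not decrease with $\epsilon$. The variance bound of [4] has $\epsilon^2K\ln N$ in place of $\epsilon^2K\ln(em)$.

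Lemma 4 also shows that Schatten norms are a poor substitute for rank here. Let $K$ and $N\ge4$ be powers of two, and let $b$ be the largest power of two with $b\le\min\{K,\sqrt N\}$. Let $U$ be block diagonal, with $b$ equal blocks whose entries are $b/N$. Its trace norm is $b\sqrt{K/N}\le\sqrt K$, so it lies in every Schatten ball that contains $\mathcal S_{\le1}$.

For $G=[K]$, with all medians taken to be $0$, we have $F_{G,h}=K$ for $h\le\log_2b$. If $T\ge K\log_2b$, take $n_{G,h}=\lfloor T/(K\log_2b)\rfloor$ for these $h$ and $0$ otherwise. Lemma 4 then shows that each such ball has minimax regret $\Omega(\sqrt{TK\log\min\{K,N\}})$. For $K\ge N$, this is the rate of learning the tasks independently.

## 5 Conclusion

A multitask learner does not need to choose among structural and spectral constraints in advance. One efficient algorithm is within a factor $O(\sqrt{\log\log K})$ of optimal for every symmetric class that contains the single-expert comparators, and this factor is in general necessary. We have not optimized the constants. The lower bound is proved for $K=N^2$, and the best factor for each individual pair $(K,N)$ remains open.
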